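# Exact limits of local control in stochastic networks with bounded thermodynamic forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cell can change the speed of a reaction by many orders of magnitude, but the force it can apply is limited by its fuel. We determine how far the probability of a chosen state can be driven under this limit. The setting is any finite connected Markov network with arbitrary free energies. Each transition can run at any speed and can be biased away from detailed balance, in either direction, by at most a prescribed edge-dependent amount. Starting from a steady state, the supremum and infimum over all open-loop protocols are given exactly, at any force strength, by a greedy merging rule. The rule also selects a spanning tree, and protocols on it that approach both limits. Maximizing over the free energies gives a purely graphical law. Steady states are known to be limited by the force accumulated along self-avoiding paths. Driven systems are limited instead by walks with a Tower of Hanoi structure, which can be exponentially longer. Finally, we construct networks with one cycle, and with widely separated energies and rates, in which switching a single enzyme exceeds the steady-state limit on a logarithmic population ratio by a factor exponential in the number of states.

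---

Biochemical regulation has two resources, speed and force. Speed is plentiful, since an enzyme can turn a negligible reaction into a fast one. Force is scarce, since the bias of a reaction is set by the free energy of the fuel coupled to it. How much control does this leave?

Ilker *et al.* [1] developed a graphical theory of control for Markov networks. They showed that a spanning tree of fully adjustable edges can steer the whole distribution along any positive target trajectory. They also introduced *local control*, where only some states have a target. Their unrestricted solutions, however, may require arbitrarily large ratios of forward to backward rates. Here we bound these ratios and ask which probabilities of a target state remain accessible.

For constant rates the answer is well understood. The matrix-tree theorem bounds stationary probability ratios by the driving along self-avoiding paths [2–4]. This accounts for the thermodynamic limit of kinetic proofreading, and it has been extended to general reaction networks [5]. All of these bounds assume stationarity.

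Less is known for time-dependent rates. Without any force, modulating barriers pumps no net current [6,7]. For two-stroke engines built from thermal operations, the reachable set is known for two levels, with inner and outer bounds for more levels [8]. In probability theory, keeping a time-inhomogeneous chain within a constant factor of a reference distribution is the stability problem of Saloff-Coste and Zúñiga [9]. We know of no earlier exact solution on a general network.

This work has three results.

**i)** For edges that can run at any speed, with forces bounded symmetrically about a detailed-balance reference, we find the exact accessible range of each single-state probability. The graph, the free energies and the force bounds are arbitrary.

**ii)** In the same setting we find the best bound that is independent of the free energies. It is the time-dependent counterpart of the path bound of Refs. [2–4], and it can be exponentially larger.

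**iii)** We show that an exponential advantage over steady operation is possible with just one time-dependent concentration, in specially constructed networks with separated scales.

*Outline:* Section I states and proves the exact solution. Section II maximizes it over energy landscapes. Section III treats model biochemical networks, including the single-enzyme construction. Section IV lists what remains open. The appendices contain the constructions that use separated scales.

## I. General theory of driving with bounded forces

### A. Setting up the control problem

#### 1. Admissible protocols

Consider $N\ge2$ states, forming the vertex set $V$ of a connected graph. The distribution obeys $\partial_t p=\Omega(t)p$, where $\Omega_{ji}$ is the rate from $i$ to $j$. Fix a positive equilibrium distribution $\pi$. For each edge $\alpha=\{i,j\}$, fix a force bound $a_\alpha\ge0$ in units of $k_BT$.

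A protocol is *admissible* if its rates are bounded, piecewise continuous, zero off the graph, and satisfy

$$
e^{-a_\alpha}\,\Omega_{ij}(t)\pi_j\;\le\;\Omega_{ji}(t)\pi_i\;\le\; e^{a_\alpha}\,\Omega_{ij}(t)\pi_j . \tag{1}
$$

The rates are functions of time only, so there is no feedback. Both rates of an edge may be zero.

Write $z_i=p_i/\pi_i$ and $p(S)=\sum_{i\in S}p_i$. By Eq. (1), the current from $i$ to $j$ satisfies

$$
J_{ji}=\Omega_{ji}p_i-\Omega_{ij}p_j\;\le\;\Omega_{ij}\pi_j\,(e^{a_\alpha}z_i-z_j). \tag{2}
$$

An edge with $a_\alpha=0$ describes a passive catalyst. An edge with $a_\alpha=\Delta\mu/2k_BT$ describes two opposing enzymes, such as a kinase and a phosphatase, whose joint cycle consumes free energy $\Delta\mu$.

Equation (1) assumes that the centers of the allowed intervals for $\ln(\Omega_{ji}/\Omega_{ij})$ obey detailed balance. On a tree this can always be arranged by choosing $\pi$. On other graphs, off-center intervals can be enlarged to symmetric ones. Our bounds then remain valid but need not be sharp.

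#### 2. The stationary benchmark

By a *steady state* we mean the stationary distribution of a constant, irreducible, admissible rate matrix. The distribution $\pi$ is one example.

The path bound [2–4] says that a stationary ratio $p_b/p_k$ lies between the smallest and largest products of forward-to-backward rate ratios along self-avoiding paths from $k$ to $b$. Some state has $z_k\le1$ and some state has $z_k\geq1$. Every steady state therefore obeys

$$
|\ln z_b|\le L_b, \tag{3}
$$

where $L_b$ is the largest sum of the $a_\alpha$ along a self-avoiding path ending at $b$. A counterdiabatic protocol whose targets are such steady states stays inside the same window.

### B. Graphical solution

The solution groups the states into clusters. Each cluster $X$ carries a mass $m_X$, and each state $i$ carries a number $R_i$.

**i)** Start with one cluster per state, with $m_{\{i\}}=\pi_i$ and $R_i=0$.

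**ii)** For every edge $\alpha=\{i,j\}$ joining different clusters $X\ni i$ and $Y\ni j$, compute

$$
\theta_\alpha=a_\alpha+R_i+R_j,\qquad
m_\alpha=\sqrt{m_X^2+m_Y^2+2m_Xm_Y\cosh\theta_\alpha},\qquad
c_\alpha=\frac{\sinh\theta_\alpha}{m_\alpha}. \tag{4}
$$

**iii)** Select an edge with the largest score $c_\alpha$, breaking ties arbitrarily, and call its values $\theta,m,c$. Merge its clusters $X,Y$ into one of mass $m$. Increase every $R_i$ in $X$ by $r_X$ and every $R_j$ in $Y$ by $r_Y$, where

$$
r_X=\operatorname{arsinh}(c\,m_Y),\qquad r_Y=\operatorname{arsinh}(c\,m_X). \tag{5}
$$

Repeat steps ii) and iii) until one cluster remains, and call its mass $M$. The selected edges form a spanning tree. For a graph with $E$ edges, the procedure takes $O(NE)$ evaluations of elementary functions.

**Theorem 1 (local control condition with bounded forces).** *For any connected graph, positive $\pi$ and force bounds $a_\alpha\geq0$, use the final values of $R_b$ and $M$ to define*

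$$
p_b^{\pm}=\frac{\pi_b\,e^{\pm R_b}}{M}. \tag{6}
$$

*For every state $b$ and every duration $\tau>0$:*

*(a) Every admissible protocol started from a steady state satisfies $p_b^-\le p_b(t)\le p_b^+$ at all times.*

*(b) From any initial distribution, any value in $(p_b^-,p_b^+)$ can be reached at time $\tau$ by a piecewise constant admissible protocol that uses only the selected tree.*

*(c) From a steady state, a continuous target $\rho_b(t)$ can be followed with arbitrarily small error $\int_0^\tau|p_b-\rho_b|\,dt$ if and only if it stays in $[p_b^-,p_b^+]$.*

The proof occupies the rest of this section. We first record the algebra of one merge. Since $m^2=(m_Y+m_Xe^{\theta})(m_Y+m_Xe^{-\theta})$, Eq. (5) is equivalent to

$$
e^{\pm r_Y}=\frac{m_Y+m_Xe^{\pm\theta}}{m},\qquad e^{\pm r_X}=\frac{m_X+m_Ye^{\pm\theta}}{m}.
$$

It follows that

$$
r_X+r_Y=\theta,\qquad m_Xe^{\mp r_X}+m_Ye^{\pm r_Y}=m. \tag{7}
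$$

These are also the formulas for two relativistic particles that stick together. In that analogy $\theta$ is their relative rapidity and $m$ is their invariant mass.

Put $\psi_c(x)=\operatorname{arsinh}(cx)$, so that $\theta=\psi_c(m)$. The first identity in Eq. (7) holds for any candidate edge with its own score, and $\psi_c$ increases with $c$. Hence, for every $c\ge0$,

$$
c_\alpha\le c\quad\Longleftrightarrow\quad \theta_\alpha\le\psi_c(m_X)+\psi_c(m_Y). \tag{8}
$$

Below, $R_i^Z$ denotes the value of $R_i$ while $i$ belongs to cluster $Z$.

### C. Protocols that approach the limits

Let $\mathcal C$ be the closure of the set of propagators of piecewise constant admissible protocols on the tree. It is closed under products and limits.

**Lemma 1.** *For every cluster $Z$, state $b\in Z$ and sign, there is a matrix $P^\pm_{Z,b}\in\mathcal C$ that leaves states outside $Z$ untouched and redistributes $p(Z)$ within $Z$ in fixed proportions. The share given to $b$ is $\pi_be^{\pm R_b^Z}/m_Z$.*

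*Proof.* For a single state, take the identity. Now let $Z=X\cup Y$ be formed along $\alpha=\{i,j\}$, with $i\in X$ and $j\in Y$. We alternate two strokes.

The first is $W=P^+_{X,i}P^-_{Y,j}$, which enriches $i$ within $X$ and depletes $j$ within $Y$. Afterwards

$$
z_i=\frac{e^{R_i^X}}{m_X}\,p(X),\qquad z_j=\frac{e^{-R_j^Y}}{m_Y}\,p(Y).
$$

The second stroke $Q$ opens only edge $\alpha$, with its full force toward $j$, and lets the pair relax to $z_j=e^{a_\alpha}z_i$.

One cycle acts on $(p(X),p(Y))$ as a $2\times2$ stochastic matrix with positive entries. Its iterates converge to the unique fixed point, at which $Q$ transfers nothing:

$$
\frac{p(Y)}{p(X)}=e^{\theta}\,\frac{m_Y}{m_X}.
$$

By Eq. (7), the limit of $(WQ)^nW$ gives $Y$ the share $m_Ye^{r_Y}/m$ and gives $X$ the share $m_Xe^{-r_X}/m$.

Following this limit by $P^+_{Y,b}$ produces $P^+_{Z,b}$ for $b\in Y$. Following it by $P^-_{X,b}$ produces $P^-_{Z,b}$ for $b\in X$. Exchanging the roles of $X$ and $Y$ gives the other two cases. ∎

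For $Z=V$, the lemma shows that both $p_b^-$ and $p_b^+$ can be approached from any distribution. To reach a value between them, drive $p_b$ below it, then drive it upward, and stop when the value is crossed. Multiplying all rates by a common factor adjusts the duration. This proves Theorem 1(b).

### D. No protocol does better

The protocols above are very special, so we must exclude all others, including those that use cycles. We construct upper bounds on all the sums $p(S)$ that the dynamics preserves together. Bounding all such sums at once is an idea of Lovász and Simonovits [10], and invariant polyhedral regions are used for reaction networks in Ref. [11]. The particular function below is what makes the bounds exact.

#### 1. The scores decrease

**Lemma 2.** *The scores of successive merges never increase. When $X$ and $Y$ merge, every edge between them has $\theta_\alpha\le\theta$.*

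*Proof.* The second statement follows from Eqs. (7) and (8).

For the first, let $X,Y$ merge at score $c$. Consider an edge from $Y$ to a third cluster $U$. Before the merge, Eq. (8) gives $\theta_\alpha\le\psi_c(m_Y)+\psi_c(m_U)$. The merge adds $r_Y=\psi_c(m_X)$ to $\theta_\alpha$, so its new value is at most

$$
\psi_c(m_X)+\psi_c(m_Y)+\psi_c(m_U)=\psi_c(m)+\psi_c(m_U).
$$

By Eq. (8), its new score is at most $c$. Edges leaving $X$ behave in the same way, and the other scores do not change. ∎

Let $c_Z$ be the score at which $Z$ was formed, with $c_Z=\infty$ for a single state.

#### 2. A bounding function on sets of states

For $S\subseteq V$, put $h_{\{i\}}(S)=\pi_i$ if $i\in S$, and zero otherwise. For $Z=X\cup Y$ formed at score $c$, put

$$
h_Z=e^{r_X}h_X+e^{r_Y}h_Y-2c\,h_Xh_Y. \tag{9}
$$

The right side is affine in each of $h_X$ and $h_Y$. At the corners of $[0,m_X]\times[0,m_Y]$ it equals $0$, $m_Xe^{r_X}$, $m_Ye^{r_Y}$ and $m_Z$. By Eq. (7) and induction,

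$$
0\le h_Z\le m_Z,\qquad h_Z(\emptyset)=0,\qquad h_Z(V)=m_Z .
$$

For any cluster $Z$, state $i\in Z$ and $c\ge0$, define

$$
d_i^Z(S)=\frac{h_Z(S\cup\{i\})-h_Z(S\setminus\{i\})}{\pi_i},\qquad
\phi_Z^c(S)=e^{\psi_c(m_Z)}-2c\,h_Z(S).
$$

With $q=h_Z(S)/m_Z$, the second quantity can be written

$$
\phi_Z^c=(1-q)\,e^{\psi_c(m_Z)}+q\,e^{-\psi_c(m_Z)}>0. \tag{10}
$$

At $c=c_Z$, Eq. (9) gives two product rules:

$$
\phi_Z^c=\phi_X^c\,\phi_Y^c,\qquad d_i^Z=d_i^X\,\phi_Y^c\quad(i\in X). \tag{11}
$$

The second also holds with $X$ and $Y$ exchanged.

**Lemma 3.** *For every cluster $Z$, set $S$, and finite $c\in[0,c_Z]$,*

$$
\begin{aligned}
d_i^Z(S)&\le e^{R_i^Z-\psi_c(m_Z)}\,\phi_Z^c(S) &&(i\in Z\setminus S),\\
d_j^Z(S)&\ge e^{-R_j^Z+\psi_c(m_Z)}\,\phi_Z^c(S) &&(j\in Z\cap S).
\end{aligned} \tag{12}
$$

*Proof.* For a single state, both sides equal $1$.

By Eq. (10), the right side of the first line is nonincreasing in $c$, and that of the second is nondecreasing. It is therefore enough to treat $c=c_Z$ for $Z=X\cup Y$.

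Lemma 2 gives $c\le c_X$ and $c\le c_Y$, so the induction hypothesis applies to both parts at this value of $c$. For $i\in X\setminus S$,

$$
d_i^Z=d_i^X\phi_Y^c\le e^{R_i^X-r_Y}\phi_X^c\phi_Y^c=e^{R_i^Z-\theta}\phi_Z^c .
$$

For $j\in X\cap S$,

$$
d_j^Z=d_j^X\phi_Y^c\ge e^{-R_j^X+r_Y}\phi_X^c\phi_Y^c=e^{-R_j^Z+\theta}\phi_Z^c .
$$

Since $\theta=\psi_c(m_Z)$, these are the required inequalities. States of $Y$ are treated symmetrically. ∎

Now put $h=h_V/M$ and $d_i=d_i^V/M$. Take any edge $\alpha=\{i,j\}$ of the graph with $i\notin S$ and $j\in S$. Let $Z=X\cup Y$ be the first cluster containing both ends, with $i\in X$ and $j\in Y$. Lemmas 3 and 2 give

$$
\frac{d_j^Z(S)}{d_i^Z(S)}\ge e^{2\theta-R_i^Z-R_j^Z}=e^{\theta-R_i^X-R_j^Y}\ge e^{a_\alpha}.
$$

By Eq. (11), later merges multiply the numerator and denominator by the same positive factor. Thus

$$
d_j(S)\ge e^{a_\alpha}d_i(S)\qquad\text{for every edge with } i\notin S,\ j\in S. \tag{13}
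$$

#### 3. The dynamics preserves the bounds

Define

$$
g(p)=\max_{S\subseteq V}\,[\,p(S)-h(S)\,].
$$

Both $\emptyset$ and $V$ give zero, so $g\ge0$.

Let $S$ be a maximizer. Removing or adding one state shows that $z_j\ge d_j(S)$ for $j\in S$, and $z_i\le d_i(S)$ for $i\notin S$. By Eqs. (13) and (2), no edge carries positive current into $S$. Hence $\partial_tp(S)\le0$ for every maximizer. The right derivative of $g(p(t))$ is the largest of these derivatives, so $g$ never increases.

It remains to check that $g=0$ at a steady state. Choose a maximizer $S$ that is maximal under inclusion, and suppose $S\neq V$. Then $S\ne\emptyset$, since otherwise $V$ would also be a maximizer.

The currents into $S$ are nonpositive and sum to zero, so each vanishes. By irreducibility, some edge with $i\notin S$ and $j\in S$ has positive rates. On that edge, Eqs. (2) and (13) give

$$
z_i\ge e^{-a_\alpha}z_j\ge e^{-a_\alpha}d_j(S)\ge d_i(S).
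$$

Then $S\cup\{i\}$ is also a maximizer, a contradiction. So $S=V$ and $g=0$.

We conclude that

$$
p(S,t)\le h(S)\qquad\text{for all } S \text{ and } t. \tag{14}
$$

By Eqs. (10) and (11), $d_b(\emptyset)=e^{R_b}/M$ and $d_b(V)=e^{-R_b}/M$. Taking $S=\{b\}$ and $S=V\setminus\{b\}$ in Eq. (14) proves Theorem 1(a).

Necessity in part (c) follows from (a) and continuity of the target. Sufficiency is trivial if $p_b^-=p_b^+$. Otherwise, approximate the target by a step function with values in $(p_b^-,p_b^+)$. Reach each value in an arbitrarily short burst using (b), and close all edges between bursts. This completes the proof of Theorem 1. ∎

## II. Generalizing the path bound: limits independent of the energies

The stationary bound (3) is useful because it needs only the graph and the forces. We now derive its counterpart for driven systems.

Call a walk on the graph a *Hanoi walk* if the states can be ranked so that:

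- the walk starts at the highest-ranked state, and
- between any two visits to the same state, it visits a state of higher rank.

The second condition is the pattern of disk moves in the Tower of Hanoi, also familiar from Zimin words. The *weight* of a walk is the sum of $a_\alpha$ over its steps, counting repetitions. Let $H_b$ be the largest weight of a Hanoi walk ending at $b$.

Every self-avoiding path is a Hanoi walk, so $H_b\ge L_b$. A path has at most $N-1$ steps, whereas a Hanoi walk can have up to $2^{N-1}-1$.

**Theorem 2 (graphical limit of control).** *For any connected graph and force bounds $a_\alpha\geq0$,*

$$
\sup_\pi R_b=H_b. \tag{15}
$$

*For every $\pi$, each admissible protocol started from a steady state satisfies*

$$
p_b(t)\le e^{H_b}\pi_b,\qquad p_b(t)\le e^{2H_b}p_b(t')
$$

*at all times $t,t'$. Neither constant can be lowered uniformly in $\pi$.*

*Proof.* Given $\pi$, freeze the sequence of merges and selected edges. At each merge write $r_Y=s\theta$ and $r_X=(1-s)\theta$, with a separate parameter $s\in[0,1]$.

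Treat these parameters as free. The update

$$
R_b^Z=R_b^Y+s\,(a_\alpha+R_i^X+R_j^Y)\qquad(b\in Y)
$$

and its counterpart for $X$ show that $R_b$ is affine in each parameter separately. Its maximum therefore occurs when every parameter is $0$ or $1$.

For such a choice, we claim that each cluster $Z$ has a ranking, with top state $o_Z$, such that every $R_b^Z$ is the weight of a Hanoi walk for this ranking from $o_Z$ to $b$ inside $Z$. This is clear for single states.

At a merge, name the parts so that $r_X=0$ and $r_Y=\theta$, and rank all of $X$ above all of $Y$. States of $X$ keep their walks. For $b\in Y$, use

$$
o_X\rightsquigarrow i\to j\rightsquigarrow o_Y\rightsquigarrow b ,
$$

where the segment from $j$ to $o_Y$ is the reverse of the walk for $j$. Repeated visits in different segments are separated by $o_Y$, so this is a Hanoi walk. Its weight is $R_i^X+a_\alpha+R_j^Y+R_b^Y=R_b^Z$.

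Thus $R_b\le H_b$. Each merge has $m\ge m_X+m_Y$, so $M\ge1$, and both inequalities follow from Theorem 1(a).

Appendix B constructs energies and protocols, started from $\pi$, with $\ln z_b$ arbitrarily close to $H_b$. Since $\ln z_b\le R_b$, this proves Eq. (15) and the sharpness of the first inequality. Theorem 1(b) then gives the sharpness of the second. ∎

## III. Driving in model biochemical networks

### A. A flat energy landscape

Let $\pi_i=1/N$ and $a_\alpha=a>0$ on any connected graph. By induction, a cluster of $n$ states has

$$
R_i=\frac{(n-1)a}{2},\qquad m=\frac{\sinh(na/2)}{N\sinh(a/2)},
$$

and every candidate edge has score $N\sinh(a/2)$. Therefore

$$
p_b^-=\frac{e^a-1}{e^{Na}-1},\qquad p_b^+=\frac{1-e^{-a}}{1-e^{-Na}} . \tag{16}
$$

These are the stationary probabilities at the two ends of a fully biased chain. With time-dependent driving, every state of every connected graph can approach them.

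For example, suppose a harmful intermediate sits at the center of a star. At steady state its probability is at least $1/[1+(N-1)e^a]$. Take $N=3$ and the ATP potential $\Delta\mu=22\,k_BT$ used in Ref. [1], so that $a=11$. The stationary floor is about $8\times10^{-6}$, while the driven floor is about $3\times10^{-10}$.

### B. One fuel-consuming reaction pair

Now take a star with center $1$. Give the edge $\{1,2\}$ a force bound $a>0$, and let all other edges be passive catalysts. Order the passive states so that $\pi_3\le\dots\le\pi_N$. The stationary limit is $L_1=a$ for every $N$.

The rule first merges states $1$ and $2$. All remaining edges then have the same $\theta_\alpha=R_1$, so the passive states join in increasing order of $\pi_k$. Write $\sigma_k=\pi_1+\dots+\pi_k$. Expanding Eqs. (4) and (5) gives

$$
\lim_{a\to0}\frac{R_1}{a}=\frac{\pi_2}{\sigma_2}\prod_{k=3}^N\left(1+\frac{\pi_k}{\sigma_k}\right). \tag{17}
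$$

For evenly spaced energies, $\pi_k\propto x^k$ with $x>1$, this is at least $\tfrac12(2-1/x)^{N-2}$. With a spacing of $k_BT$, each added passive state multiplies the response to a weak drive by more than $1.63$. Exponential amplification of a weak drive therefore does not need large energy gaps.

### C. A single enzyme

The protocols so far switch $N-1$ edges independently. As Ilker *et al.* emphasize, real systems may offer very few control parameters. In suitable networks, one parameter already gives an exponential advantage. Let $F_0=0$, $F_1=1$, $F_{k+1}=F_k+F_{k-1}$ be the Fibonacci numbers.

**Theorem 3 (amplification with one control parameter).** *For every $n\ge3$, $a>0$ and $\delta>0$, there is a network with $n+3$ states and exactly one cycle, of affinity $2a$, with the following properties. One enzyme level $u(t)$ multiplies both rates of three reactions, and all other rates are constant.*

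*(a) For every constant $u>0$, the stationary distribution satisfies $|\ln(p_n/p_{n-1})|\le a$.*

*(b) Choose either sign, and let $q$ be the distribution supported on $\{n-1,n\}$ with $\ln(q_n/q_{n-1})=\pm F_{n-1}a$. A finite on/off protocol, $u(t)\in\{0,1\}$, takes every stationary distribution in (a) to within $\ell^1$ distance $\delta$ of $q$.*

The proof is in Appendix C. The energies and rate constants depend on $n,a,\delta$ and are widely separated. The two target states hold almost all of the probability, so the amplification affects the bulk of the population. The construction is reminiscent of switched-capacitor converters, whose voltage gains also involve Fibonacci numbers [12].

## IV. Concluding remarks

Under symmetric force bounds and unrestricted reaction speeds, Theorem 1 gives the full accessible range of a single-state target on every network. Spanning trees, which decide controllability in Ref. [1], also decide its limits. One tree is optimal for every target state, for both enrichment and depletion, and the other edges add nothing to the range.

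The results also affect how thermodynamic bounds should be used. A population ratio outside the stationary window need not indicate a stronger fuel or a missing reaction. It can come from timing alone. This is consistent with the second law, because a protocol may operate a driven edge many times for each molecule it delivers.

Several questions remain open. We have not optimized the number of strokes or the dissipation needed to come within a given distance of the limits. Equation (14) bounds the probability of any set of states, but we do not claim it is sharp for all sets. Exact limits are also unknown for off-center force intervals on graphs with cycles, and when some tree edges cannot be switched.

## Appendix A: Eliminating weakly populated states

A *link* $i\to j$ with force $f$ and speed $\kappa$ has rates $\Omega_{ji}=\kappa e^f/\pi_i$ and $\Omega_{ij}=\kappa/\pi_j$. In these appendices the weights $\pi_i$ are chosen one after another and normalized at the end.

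For a forest $T$ of links, let $Q_T$ be its infinite-time propagator. Choose numbers $y_i$ with $y_j-y_i=f$ on each link, and put $w_i=\pi_ie^{y_i}$. Then $Q_T$ redistributes the probability of each component in proportion to $w$. It is the orthogonal projection, for the inner product $\sum_ip_iq_i/w_i$, onto the vectors with $p_i/w_i$ constant on components.

Let $V'\subset V$. A forest $T$ on $V$ *induces* a forest $T'$ on $V'$ if the two forests connect the same pairs of states of $V'$, with the same total force between each such pair.

**Lemma 4.** *Let $\mathcal B$ and $\mathcal B'$ be lists of forests on $V$ and $V'$. Suppose each member of $\mathcal B'$ is induced by a forest that is a union of at most two members of $\mathcal B$. Fix the weights on $V'$, a finite product $P'$ of propagators from $\mathcal B'$, and $\eta>0$.*

*For all sufficiently small weights on $V\setminus V'$, there is a finite product $P$ of propagators from $\mathcal B$ such that $\|Pp-P'p\|_1\le\eta$ for every distribution $p$ on $V'$.*

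*Proof.* If $T$ induces $T'$, the explicit form of $Q_T$ shows that $Q_Tp\to Q_{T'}p$ as the extra weights vanish.

If $T=T_1\cup T_2$ is a forest, then $Q_{T_1}$ and $Q_{T_2}$ are orthogonal projections for the same inner product. Their ranges intersect in the range of $Q_T$. By von Neumann's theorem on alternating projections, $(Q_{T_1}Q_{T_2})^k\to Q_T$.

Choose the weights first and the numbers of repetitions second. Stochastic matrices do not increase $\ell^1$ distances, so the errors of the finitely many factors add. ∎

## Appendix B: Approaching the Hanoi bound

Fix a Hanoi walk ending at $b$. Label the states by rank, so that it starts at $N$. Put $D^{(1)}_{ij}=a_{\{i,j\}}$ on edges and $-\infty$ elsewhere. For distinct $i,j>k$, define the Floyd-type recursion

$$
D^{(k+1)}_{ij}=\max\left\{D^{(k)}_{ij},\;D^{(k)}_{ik}+D^{(k)}_{kj}\right\}.
$$

A segment of the walk with distinct ends $i,j\ge k$, and with all interior states below $k$, has weight at most $D^{(k)}_{ij}$. This follows by induction on $k$, because an interior confined to $\{1,\dots,k\}$ contains $k$ at most once.

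Put $i_0=N$. Let $i_{s+1}$ be the highest state visited after the last visit to $i_s$, and continue until $i_\ell=b$. The sequence decreases. The state $i_{s+1}$ occurs only once after the last visit to $i_s$, and the states between those two visits lie below $i_{s+1}$. The weight of the walk is therefore at most

$$
\sum_{s=1}^{\ell}D^{(i_s)}_{i_{s-1}i_s}. \tag{B1}
$$

Let $\mathcal B_k$ consist of the single links $i\to j$ on $\{k,\dots,N\}$ with finite force $D_{ij}^{(k)}$. Lemma 4 applies to each pair $\mathcal B_k,\mathcal B_{k+1}$, and the links of $\mathcal B_1$ are admissible.

Start with state $N$ alone, where $z_N=1$. Add the states $N-1,\dots,1$ in turn, each with a sufficiently small weight. At each stage start from the current equilibrium distribution, and use Lemma 4 to reproduce the preceding protocol. The final values of $z$ on the earlier states change arbitrarily little.

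When the added state is $i_s$, finish by relaxing the link $i_{s-1}\to i_s$. This sets

$$
\ln z_{i_s}=\ln z_{i_{s-1}}+D^{(i_s)}_{i_{s-1}i_s},
$$

and it changes $z_{i_{s-1}}$ arbitrarily little when $\pi_{i_s}$ and the approximation error are small. In the end $\ln z_b$ is arbitrarily close to the sum (B1). Replacing each complete relaxation by a long finite one gives the protocol needed in Theorem 2.

## Appendix C: Details of the single-enzyme network

**Fibonacci recursion.** Take states $1,\dots,n$, with $\pi_{n-1}=\pi_n$. For $1\le l\le n-3$, let $t_l$ be a zero-force link between $l$ and $l+3$. For $1\le k\le n-1$, let $\mathcal B_k$ contain the following forests on $\{k,\dots,n\}$:

- the single links $k\to k+1$ with forces $\pm F_ka$;
- the single links $k\to k+2$ with forces $\pm F_{k-1}a$, if $k\le n-2$;
- the sets $\{t_k,\dots,t_l\}$ for $k\le l\le n-3$.

Lemma 4 applies to $\mathcal B_k,\mathcal B_{k+1}$. A link of the first kind and one of the second kind, with opposite signs, induce $k+1\to k+2$ with force $\pm F_{k+1}a$. A link of the first kind and $t_k$ induce $k+1\to k+3$ with force $\pm F_ka$. Finally, $\{t_k,\dots,t_l\}$ induces $\{t_{k+1},\dots,t_l\}$.

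**Addressing three links with one enzyme.** Apart from the $t_l$, the list $\mathcal B_1$ has three links: two from $1$ to $2$ with forces $\pm a$, and one from $1$ to $3$ with zero force.

Split the $\mu$th of these with a new intermediate state. Its first half $g_\mu$ carries the force and is catalyzed by the enzyme. Its second half $b_\mu$ has zero force and fixed rates. The resulting network is connected and has $n+3$ states and $n+3$ edges. Its only cycle has affinity $2a$.

Let $\mathcal B_0$ consist of the initial segments of the two lists

$$
(g_1,g_2,g_3),\qquad (b_3,b_2,b_1,t_1,\dots,t_{n-3}).
$$

The union of the segments ending at $g_\mu$ and at $b_\mu$ contains both halves of link $\mu$, and only one half of each other link. It is a forest inducing link $\mu$. The segment ending at $t_l$ induces $\{t_1,\dots,t_l\}$. So Lemma 4 also applies to $\mathcal B_0,\mathcal B_1$.

One relaxation from $\mathcal B_{n-1}$ sends every distribution on $\{n-1,n\}$ to the desired $q$. Apply Lemma 4 repeatedly, for both signs. This gives weights, and finite products from $\mathcal B_0$, that accomplish the same task with error at most $\delta/3$. The total weight outside $\{n-1,n\}$ can be made as small as we wish.

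**Choosing the speeds.** Concatenate the two lists and give the $\nu$th link speed $\kappa^\nu$, with the first three speeds multiplied by $u$. To realize the segment ending at position $\nu$, wait for time $t=\kappa^{-\nu-1/2}$. Use $u=1$ if $\nu\le3$, and $u=0$ otherwise.

Write $t\Omega=\Omega_{\rm fast}+\Omega_{\rm slow}$, where $\Omega_{\rm fast}$ contains the links of that segment. Then $\Omega_{\rm slow}=O(\kappa^{1/2})$, and Duhamel's formula gives

$$
e^{t\Omega}-e^{\Omega_{\rm fast}}=O(\kappa^{1/2}).
$$

The matrix $\Omega_{\rm fast}$ is self-adjoint for the inner product of its forest, and all its links have speed at least $\kappa^{-1/2}$. Its nonzero eigenvalues therefore tend to $-\infty$ as $\kappa\to0$, and $e^{t\Omega}$ tends to the propagator of the segment. Taking $\kappa$ small realizes both products with an additional error of at most $\delta/3$.

**Stationary distributions.** Every self-avoiding path between $n-1$ and $n$ has total force in $[-a,a]$. The path bound gives Theorem 3(a).

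Between arbitrary states, such a path has total force in $[-2a,2a]$. Every stationary distribution therefore has $p_i\le e^{2a}\pi_i$, independently of $\kappa$ and $u$. For the small weights chosen above, it lies within $\delta/3$ of a distribution on $\{n-1,n\}$. Adding the three errors proves Theorem 3(b). ∎
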